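\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Md}{\mathbb M_d}
\newcommand{\cB}{\mathcal B}
\newcommand{\lettersection}[1]{\par\addvspace{0.35\baselineskip}\noindent\textbf{\textit{#1.---}}\ignorespaces}
\newtheorem{smlemma}{Lemma}[section]
\newtheorem{smtheorem}[smlemma]{Theorem}
\newenvironment{smproof}{\par\noindent\textit{Proof.}\ \ignorespaces}{\unskip\nobreak\hfill\(\square\)\par\medskip}

\begin{document}

\title{Dequantizing Random-Matrix Quantum Reservoirs at Every Evolution Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The temporal kernel of a large quantum reservoir obeys a scalar recursion when the evolution is a Haar unitary. Hamiltonian reservoirs run at finite evolution times, where memories of different ages interfere. We determine the complexity of the kernel for all reservoirs with Haar-random eigenvectors, an arbitrary spectrum, and local input channels. Exact evaluation of the large-dimension kernel is \#P-hard for every spectral law except the uniform law and point masses, so the Haar recursion has no efficient analogue. Nevertheless, for every spectrum, a randomized classical algorithm approximates the kernel in time polynomial in the history length and inverse accuracy, and independent of reservoir size. Its output describes a typical individual device on all histories up to a length exponential in the number of qubits. As a consequence, a polynomial-time classical learner matches the best bounded observable of the reservoir on every data sequence. No noise or fading memory is assumed.
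\end{abstract}
\maketitle

\lettersection{Introduction}A quantum reservoir computer feeds an input stream into a fixed quantum system and trains only a linear readout~\cite{Fujii}. What it can learn is governed by its temporal kernel, the overlap of the states produced by two input histories~\cite{Gross}. Wang~\cite{Wang} recently showed that for a Haar-random evolution this kernel obeys a scalar recursion, in the limit of large dimension $D$ at fixed history length $L$. That work reports a similar description for the Gaussian unitary ensemble (GUE) at long times. It calls for tractable kernels in other Hamiltonian reservoirs, with a view to deciding whether they offer a quantum advantage.

The Haar case leaves out the regime in which Hamiltonian reservoirs appear to work best. In the Sachdev--Ye--Kitaev (SYK) model, performance peaks at a finite evolution time and then falls to the Haar baseline~\cite{Kobayashi}. At finite times the local dynamics is non-Markovian even for a GUE Hamiltonian~\cite{Znidaric}. Information written at one step can return to the input site later, so the memory orthogonality behind the recursion is lost. The kernel is then a sum of exponentially many correlators, each with $4L$ operator insertions.

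Here we determine the complexity of this sum for all evolutions with Haar-random eigenvectors. This class contains every unitarily invariant Hamiltonian ensemble at every evolution time. Exact evaluation is tractable only for the Haar spectrum and for trivial dynamics, unless $\mathrm{FP}=\#\mathrm P$. Approximate evaluation, which is all that learning requires, is tractable for every spectrum.

Free probability has recently supplied kernels for classical reservoirs~\cite{Malacarne} and classical algorithms for sparse random Hamiltonians~\cite{Ding}. The latter compute two- and four-point functions of undriven dynamics, including instance-dependent corrections. Our Hamiltonians are dense, but the correlators have unbounded order and include arbitrary resets and driving. We combine quantum trajectories~\cite{Dalibard} with Haagerup's inequality~\cite{Haagerup,DHR}, and control finite dimensions by the polynomial method of Refs.~\cite{CGTV,CGV}. The step that makes these tools work for every spectrum is to treat the spectral law itself as a polynomial variable.

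\lettersection{Model and exact kernel}The reservoir is $\mathbb C^d\otimes\mathbb C^{D/d}$, with $d\ge2$. The $t$th input selects an arbitrary channel $\Psi_t$ on the first factor, with Kraus operators $K_{t,\mu}$ in the matrix algebra $\Md$. We call $(\Psi_1,\ldots,\Psi_L)$ a history. Starting from $\rho_0=I/D$,
\begin{equation}
 \rho_t=V\,(\Psi_t\otimes\mathrm{id})(\rho_{t-1})\,V^\dagger,\qquad V=Q\Lambda Q^\dagger .
 \label{eq:model}
\end{equation}
The Haar unitary $Q$ is drawn once, and $\Lambda$ is any diagonal unitary. Write $\nu$ for the eigenvalue distribution of $\Lambda$ and $m_j=\int z^j\,d\nu=\Tr(V^j)/D$ for its moments. As in Ref.~\cite{Wang}, the kernel of a complete linear readout is
\begin{equation}
 k=D\Tr(\rho_L\rho'_L)-1,
 \label{eq:kernel}
\end{equation}
where primes refer to a second history. Shorter histories are padded at the beginning with identity channels.

The standard protocol~\cite{Fujii} has $d=2$ and $V=e^{-iH\Delta t}$, with $\Psi_t$ replacing one qubit by the encoded input. Appending a completely depolarizing step gives the kernel of the retained qubits alone. If the law of $H$ is unitarily invariant, conditioning on its eigenvalues gives Eq.~\eqref{eq:model}. The Haar router with a local writer~\cite{Wang} is another special case.

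\lettersection{Free kernel for an arbitrary spectrum}As $D$ grows, $V$ behaves as a unitary $v$ with law $\nu$ that is freely independent of $\Md$~\cite{Voiculescu91}. Let $\tau$ be the corresponding normalized trace. A record $\bm\mu=(\mu_1,\ldots,\mu_L)$ of Kraus indices has a trajectory operator and a probability,
\begin{equation}
 T_{\bm\mu}=vK_{L,\mu_L}\cdots vK_{1,\mu_1},\qquad
 p_{\bm\mu}=\tau(T_{\bm\mu}^\dagger T_{\bm\mu}).
 \label{eq:trajectory}
\end{equation}
We define the free kernel by
\begin{equation}
 1+\kappa_\nu=\sum_{\bm\mu,\bm\mu'}
 \tau\big(T_{\bm\mu}T_{\bm\mu}^\dagger\,T'_{\bm\mu'}T'^{\dagger}_{\bm\mu'}\big).
 \label{eq:free}
\end{equation}
When $\nu$ is the uniform law $\lambda$ on the circle, this is Wang's recursive kernel.

The free kernel describes individual devices far beyond fixed $L$. There is an absolute constant $C$ such that, for every spectrum and $0<\delta\le1/2$, with probability at least $1-\delta$ over $Q$,
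\begin{equation}
 \sup|k-\kappa_\nu|\le\gamma:=\frac{[2dL\ln(D/\delta)]^{C}}{D}
 \label{eq:uniform}
\end{equation}
(Theorem~\ref{thm:finite}). The supremum is over all pairs of length-$L$ histories, including those chosen after inspecting the device. At fixed $d$ and $\delta$, the error vanishes for $L$ up to a power of $D$.

\lettersection{Classical evaluation}Our main result is that $\kappa_\nu$ can be computed to additive error $\varepsilon$, with failure probability $\delta$, in classical time
\begin{equation}
 \operatorname{poly}\big(d,\,L,\,1/\varepsilon,\,\log(1/\delta)\big)
 \label{eq:time}
\end{equation}
(Theorem~\ref{thm:algorithm}). The same polynomial works for every spectrum. The algorithm needs only the channels and the numbers $m_1,\ldots,m_{2L}$, to inverse-polynomial accuracy. It draws two independent records and averages their normalized overlap:
\begin{equation}
 \boxed{\,1+\kappa_\nu=\mathop{\E}_{\bm\mu\sim p,\ \bm\mu'\sim p'}
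 \frac{\tau\big(T_{\bm\mu}T_{\bm\mu}^\dagger\,T'_{\bm\mu'}T'^{\dagger}_{\bm\mu'}\big)}
 {p_{\bm\mu}\,p'_{\bm\mu'}}.\,}
 \label{eq:estimator}
\end{equation}

The trace of a single word in free variables obeys a recursion over its subwords. This lets us sample records and evaluate the ratio. The difficulty is the size of the ratio. A circuit that resets $L$ different qubits has overlaps of order $2^L$, and such values on rare records would defeat sampling. Haagerup's inequality bounds the ratio by $250d^2L^5/s$ whenever $\nu\ge s\lambda$. A general spectrum has no such lower bound, so we mix in a small uniform component. The kernel is a polynomial of degree at most $4L$ in the mixing weight, which shows that an inverse-polynomial weight changes it very little.

Three remarks clarify the scope of this result.

\noindent\textit{GUE reservoirs.} For a semicircle law on $[-2,2]$, $m_j=J_1(2j\Delta t)/(j\Delta t)$, with $J_1$ a Bessel function. A sampled GUE spectrum deviates from this by $O(j\Delta t\sqrt{\log D}/D)$ in expectation~\cite{Dallaporta}. By Eq.~\eqref{eq:lipschitz}, the Bessel values can be used, and no information about the individual device is needed.

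\noindent\textit{Stored information.} For every spectrum,
\begin{equation}
 0\le1+\kappa_\nu\le\cB:=32000\,d^2L^7 .
 \label{eq:purity}
\end{equation}
When Eq.~\eqref{eq:uniform} holds with $\gamma\le1$, no local driving lowers the entropy of the reservoir by more than $\log(\cB+1)=O(\log dL)$.

\noindent\textit{Locality.} With $V=I$ and $d=D$, the channels can run any quantum circuit. The dependence on $d$ therefore cannot be made polylogarithmic for channels specified by circuits, unless $\mathrm{BPP}=\mathrm{BQP}$.

\lettersection{Learning against the best readout}Consider any sequence of $n$ histories of length at most $L$, with final states $\rho^{(i)}$ and labels $y_i\in[-1,1]$. Both histories and labels may depend on the device. Suppose that Eq.~\eqref{eq:uniform} holds with $\gamma\le1/(2n)$. For any $W>0$, a polynomial-time classical learner predicts each label before seeing it and, with high probability, achieves
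\begin{align}
 \frac1n\sum_i(\hat y_i-y_i)^2\le{}&
 \min_{M}\frac1n\sum_i\big[\Tr(M\rho^{(i)})-y_i\big]^2\nonumber\\
 &+4W\sqrt{(\cB+3)/n}
 \label{eq:regret}
\end{align}
(Theorem~\ref{thm:learning}). The minimum is over Hermitian $M$ with $\Tr M^2\le W^2D$. It includes every observable of norm at most $W$, even one that acts on all qubits, needs an exponential circuit, and is chosen in hindsight. The quantum side is charged no shot noise.

Thus $O(W^2d^2L^7/\varepsilon^2)$ examples bring the classical learner within $\varepsilon$ of the best such readout. If the condition on $\gamma$ fails, then $D$ is itself polynomially bounded and the device can be simulated directly.

\lettersection{Uniqueness of the Haar recursion}Could sampling be replaced by an exact recursion, perhaps one with a memory term? Fix any spectral law $\nu$. If $\nu$ is uniform or a point mass, $b$ bits of $\kappa_\nu$ can be computed in time $\operatorname{poly}(d,L,b)$. For \emph{every other} $\nu$ this task is \#P-hard, even for channels on six qubits (Theorem~\ref{thm:hard}). The hard cases include the GUE at every $0<\Delta t<\infty$.

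The mechanism is a lag between the forward and backward branches of the density matrix. One nonzero moment $m_r$ lets two operators on the same branch combine across $r$ steps while the other branch advances. Repeating this builds a delay line of any width $w$. The inputs couple the two branches at equal times, so they can wind a $w\times w$ spin lattice around the time axis. Its partition function appears as an exponentially small term of the kernel. Only the uniform law has no nonzero moment.

\lettersection{Discussion}For reservoirs with random eigenvectors, tuning the spectrum or the evolution time destroys exact solvability but gives no superpolynomial learning advantage to readouts of polynomial norm. We have not optimized the exponents, which are too large to serve as practical cost estimates. Our results assume a maximally mixed start, as does Ref.~\cite{Wang}. They do not cover Ising or SYK Hamiltonians, whose eigenvectors are correlated with local operators. They indicate that this correlation, and not spectral structure alone, is where an advantage should be sought. Whether exact evaluation stays hard for the one-qubit replacement protocol remains open.

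\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\numberwithin{equation}{section}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\begin{center}
{\large\bfseries Supplemental Material}\\[5pt]
{\bfseries Dequantizing Random-Matrix Quantum Reservoirs at Every Evolution Time}
\end{center}

We construct the algorithm, compare the free kernel with a finite device, derive the learning guarantee, and prove the complexity dichotomy. Citations refer to the list in the Letter. Throughout, $\lambda$ is the uniform law on the unit circle. We repeatedly use the Markov brothers' inequality~\cite{Borwein}: a real polynomial $P$ of degree at most $J$ on an interval of length $l$ satisfies
\begin{equation*}
 \|P'\|_\infty\le 2J^2\|P\|_\infty/l .\tag{M}\label{eq:markov}
\end{equation*}

\section{Classical evaluation of the free kernel}

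\subsection{Traces of single words}

We work in the free product of $\Md$ and $\mathbb C[v,v^{-1}]$, with $v^\dagger=v^{-1}$. A \emph{letter} is an element of either factor. The functional $\tau$ equals $\Tr/d$ on the first factor and integration against $\nu$ on the second. It vanishes on every nonempty \emph{reduced word}, meaning a product of letters of zero trace taken alternately from the two factors. These words and $1$ span the algebra, and $\tau$ is a positive trace~\cite[Lecture 6]{NS}.

The next identity expresses the vanishing of Voiculescu's liberation gradient~\cite{Voiculescu99}. Related dynamic programs for semicircular variables appear in Refs.~\cite{Mizuta,WLZ}.

\begin{smlemma}[Word recursion]\label{lem:word}\upshape
If $n$ is even and the letters $x_1,\ldots,x_n$ come alternately from the two factors, then
\begin{equation}
 \tau(x_1\cdots x_n)=\sum_{i=1}^{n-1}(-1)^{i-1}\tau(x_1\cdots x_i)\,\tau(x_{i+1}\cdots x_n).
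 \label{eq:word}
\end{equation}
The trace of a product of $n$ elements of $\Md\cup\{v,v^\dagger\}$ can be computed in $\operatorname{poly}(n,d)$ arithmetic operations. For fixed histories, $\kappa_\nu$ is a polynomial of degree at most $4L$ in $m_{\pm1},\ldots,m_{\pm2L}$.
\end{smlemma}

\begin{smproof}
Set $\partial x=x\otimes1-1\otimes x$ on the factor containing $x_1$, and $\partial x=0$ on the other. Both prescriptions obey $\partial(xy)=(x\otimes1)\partial y+(\partial x)(1\otimes y)$, so $\partial$ extends to the free product by this rule. When $\partial$ acts on a nonempty reduced word, each resulting term has a nonempty reduced word in at least one tensor factor. Hence $(\tau\otimes\tau)\partial=0$ identically. Applying this to $x_1\cdots x_n$ gives Eq.~\eqref{eq:word}.

For the algorithm, first merge neighbors from the same factor. Compute recursively, storing the results, the numbers $\tau(yx_{i+1}\cdots x_j)$. Here $y$ is a matrix unit if $x_i\in\Md$, and a power of $v$ otherwise. Length one is given data. Even length reduces to shorter entries by Eq.~\eqref{eq:word}. For odd length at least three, cyclicity gives $\tau((x_jy)x_{i+1}\cdots x_{j-1})$, a linear combination of shorter entries. Every exponent of $v$ that occurs is a sum of exponents of distinct original factors. There are therefore $O(n^2(d^2+n))$ entries, each of polynomial cost.

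In the fully expanded recursion, each original factor enters exactly one trace in each term. The words in Eq.~\eqref{eq:free} contain $2L$ factors $v$ and $2L$ factors $v^\dagger$, which gives the last claim.
\end{smproof}

\subsection{Overlaps of trajectories}

We use Haagerup's inequality in the form proved by Dykema, Haagerup, and R{\o}rdam~\cite[Sec.~2.1 and Lemma 3.5]{DHR}. Consider the reduced free product of separable unital $C^*$-algebras with faithful tracial states. In each factor choose a finite orthonormal set of zero-trace letters $e$ with $\sum_e\|e\|^2\le\Theta$, where $\Theta\ge1$. Every linear combination $T$ of reduced words of length at most $l$ in these letters satisfies
\begin{equation}
 \|T\|^2\le(2l+1)^3\,\Theta\,\tau(T^\dagger T).
 \label{eq:haagerup}
\end{equation}

\begin{smlemma}[Bounded estimator]\label{lem:overlap}\upshape
If $\nu\ge s\lambda$ with $0<s\le1$, then all records satisfy
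\begin{equation}
 0\le\tau\big(T_{\bm\mu}T_{\bm\mu}^\dagger T'_{\bm\mu'}T'^\dagger_{\bm\mu'}\big)
 \le G_s\,p_{\bm\mu}\,p'_{\bm\mu'},\qquad G_s=250\,d^2L^5/s .
\end{equation}
\end{smlemma}

\begin{smproof}
The law $\nu$ has full support, so it is faithful on continuous functions. In $\Md$ take the $d^2-1$ nonidentity Weyl unitaries. In the other factor take the polynomials $\phi_1,\ldots,\phi_L$ obtained by orthonormalizing $1,z,\ldots,z^L$ in $L^2(\nu)$ and omitting $1$. Cauchy--Schwarz on the coefficients gives
\[
 \|\phi_j\|_\infty^2\le(L+1)\int|\phi_j|^2d\lambda\le(L+1)/s,
\]
so we may take $\Theta=2d^2L^2/s$.

Multiplying a reduced word on the left by a Kraus operator or by $v$ affects only its beginning. It increases the length by at most one, and multiplication by $v$ increases polynomial degrees by at most one. Thus Eq.~\eqref{eq:haagerup} applies to $T_{\bm\mu}$ with $l=2L$. Since $(4L+1)^3\le125L^3$, we obtain $0\le T_{\bm\mu}T_{\bm\mu}^\dagger\le G_sp_{\bm\mu}1$. Take the trace against $T'_{\bm\mu'}T'^\dagger_{\bm\mu'}$.
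\end{smproof}

\subsection{Extension to every spectrum}

\begin{smlemma}[Polynomials of a spectral law]\label{lem:spectral}\upshape
Let $F(\nu)$ be a real-valued polynomial of degree at most $N$ in $m_{\pm1},\ldots,m_{\pm J}$. Let $\|F\|$ be the supremum of $|F|$ over probability laws on the circle. Then
\begin{equation}
 |F(\nu)-F(\tilde\nu)|\le8N^2\|F\|\sum_{j=1}^J|m_j-\tilde m_j| .
\end{equation}
\end{smlemma}

\begin{smproof}
Put $\eta=2\sum_{j=1}^J|m_j-\tilde m_j|$, which we may assume positive. The function $h(z)=\sum_{0<|j|\le J}(m_j-\tilde m_j)z^{-j}$ is real and $|h|\le\eta$. Hence $\omega=(1+h/\eta)\lambda$ is a probability law. With $s=\eta/(1+\eta)$, the laws $(1-s)\nu+s\lambda$ and $(1-s)\tilde\nu+s\omega$ have the same moments up to order $J$, so $F$ agrees on them. Along each of these two segments, $F$ is a polynomial in the mixing weight, bounded by $\|F\|$ on $[0,1]$. By \eqref{eq:markov}, the common value is within $2N^2\|F\|\eta$ of both $F(\nu)$ and $F(\tilde\nu)$.
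\end{smproof}

\begin{smlemma}[Uniform bounds]\label{lem:purity}\upshape
Equation~\eqref{eq:purity} holds for every $\nu$, and
\begin{equation}
 |\kappa_\nu-\kappa_{\tilde\nu}|\le128L^2\cB\sum_{j=1}^{2L}|m_j-\tilde m_j| .
 \label{eq:lipschitz}
\end{equation}
\end{smlemma}

\begin{smproof}
The polynomial $s\mapsto1+\kappa_{(1-s)\nu+s\lambda}$ is nonnegative on $[0,1]$ and has degree at most $4L$. Let $S$ be its maximum there, and put $s_0=1/(64L^2)$. Summing Lemma~\ref{lem:overlap} over records bounds it by $G_{s_0}$ on $[s_0,1]$. Inequality~\eqref{eq:markov} then gives $S\le G_{s_0}+32L^2s_0S=G_{s_0}+S/2$. Hence $S\le2G_{s_0}=\cB$. Now apply Lemma~\ref{lem:spectral} to $1+\kappa_\nu$.
\end{smproof}

\begin{smtheorem}[Polynomial-time approximation]\label{thm:algorithm}\upshape
Let $\nu$ be any spectral law, $0<\varepsilon,\delta<1$, and $s=\varepsilon/(768L^3\cB)$. Suppose we are given two histories with rational Choi matrices, and rational complex numbers $\hat m_j$ with $\sum_{j=1}^{2L}|\hat m_j-m_j|\le s/4$. A randomized classical algorithm outputs $\kappa_\nu$ to within $\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $d$, $L$, $1/\varepsilon$, $\log(1/\delta)$, and the input length.
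\end{smtheorem}

\begin{smproof}
Let $h=\sum_{0<|j|\le2L}(\hat m_j-m_j)z^{-j}$, where $\hat m_{-j}$ is the conjugate of $\hat m_j$. Then $|h|\le s/2$, and
\[
 \tilde\nu=(1-s)(\nu+h\lambda)+s\lambda\ \ge\ (s/2)\lambda
\]
is a probability law with the known moments $(1-s)\hat m_j$ for $1\le j\le2L$. These differ from the $m_j$ by at most $s/4+2Ls\le3Ls$ in total. Equation~\eqref{eq:lipschitz} gives $|\kappa_{\tilde\nu}-\kappa_\nu|\le\varepsilon/2$. We now work with $\tilde\nu$.

Because $\sum_\mu K_{t,\mu}^\dagger K_{t,\mu}=I$, the marginal of $p$ on the first $t$ indices is Eq.~\eqref{eq:trajectory} for the first $t$ steps. Lemma~\ref{lem:word} therefore lets us sample a record one index at a time, with at most $d^2$ choices per step. It also evaluates the ratio in Eq.~\eqref{eq:estimator}. By Lemma~\ref{lem:overlap}, records of probability zero contribute nothing to Eq.~\eqref{eq:free}, and the ratio lies in $[0,G_{s/2}]$. By Hoeffding's inequality, the mean of $O(G_{s/2}^2\varepsilon^{-2}\log(2/\delta))$ samples is within $\varepsilon/2$ of $1+\kappa_{\tilde\nu}$ with the required probability.

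All traces can be computed in exact rational arithmetic. An $LDL^\dagger$ decomposition of each Choi matrix gives rational Kraus operators up to scalar square roots, which occur only squared. Each stored trace is an integer polynomial of degree $O(L)$ in the data and $1/d$, and is bounded by the product of the norms of its letters. Its bit length is therefore polynomial.
\end{smproof}

Irrational channels may first be rounded to nearby rational channels. Indeed, the depolarizing channel $\mathcal D(X)=\Tr(X)I/d$ has Choi matrix $I/d$. If the Choi matrices of $\Psi$ and $\tilde\Psi$ differ by $\xi$ in norm, then $\mathcal D+(\Psi-\tilde\Psi)/(d\xi)$ is a channel. Since $1+\kappa_\nu$ is linear in each channel, replacing $\Psi$ by $\tilde\Psi$ changes it by at most $d\xi\cB$.

\section{Finite-dimensional errors and self-averaging}

We follow the strategy of Refs.~\cite{CGTV,CGV}: a rational function of the inverse dimension that is bounded at all large dimensions has controlled derivatives. Other expansions for Haar and deterministic matrices appear in Ref.~\cite{Parraud}. The obstacle here is that the spectrum of a given device need not be realizable in any smaller dimension. Lemma~\ref{lem:spectral} removes it.

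\begin{smlemma}[Moments of the error]\label{lem:moments}\upshape
For every spectrum, every pair of histories, and every integer $q\ge1$,
\begin{equation}
 \big(\E_Q|k-\kappa_\nu|^{2q}\big)^{1/2q}\le\beta_q:=C_0\,d^4q^{16}L^{22}/D,
\end{equation}
where $C_0$ is an absolute constant.
\end{smlemma}

\begin{smproof}
Fix the histories. Set $N=8qL$ and $n_0=\max(101dN^4,\cB)$, which is a multiple of $d$. Let the dimension $n\ge n_0$ range over multiples of $d$. For a law $\nu$ made of $n$ equal atoms, repetitions allowed, define in the $n$-dimensional model
\begin{equation}
 Y_n(\nu)=\E\Big[\Tr(\rho_L\rho_L')-\frac{1+\kappa_\nu}{n}\Big]^{2q}=n^{-2q}\,\E(k-\kappa_\nu)^{2q}.
\end{equation}
Both terms in the bracket lie in $[0,1]$, so $0\le Y_n\le1$.

\emph{Rational form.} For $a\le2q$, the quantity $[\Tr(\rho_L\rho'_L)]^a$ is $n^{-2a}$ times a sum of products of traces. Each product contains $N'=4aL\le N$ factors $Q\Lambda^{\pm1}Q^\dagger$. Haar integration~\cite{CS} writes its mean as a sum over pairs of permutations in $S_{N'}$. Each term is a product of three parts: at most $N'$ traces $\Tr\Lambda^j=nm_j$ with $|j|\le N$; traces of local operators, each $n$ times a constant; and a weight
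\[
 \operatorname{Wg}_n(\sigma)=\frac{x^{N'}}{N'!}\sum_{\alpha\vdash N'}
 \frac{\chi^\alpha(e)\chi^\alpha(\sigma)}{\prod_{(i,j)\in\alpha}[1+(j-i)x]},\qquad x=1/n .
\]
Here $\chi^\alpha$ are the irreducible characters of $S_{N'}$. Every denominator divides $\Delta(x)=\prod_{c=1}^N(1-c^2x^2)^N$. Expanding the bracket in $Y_n$ gives
\begin{equation}
 \Delta(1/n)\,Y_n(\nu)=P(1/n,\nu),
\end{equation}
where $P$ is a Laurent polynomial in $x$ of top degree at most $2N^2+N+4q\le3N^2$. By Lemma~\ref{lem:word}, its degree in $m_{\pm1},\ldots,m_{\pm N}$ is at most $4aL+4L(2q-a)=N$. The same formula defines $P(x,\nu)$ for every law $\nu$. We replace $P$ by its real part.

\emph{Extension to all spectra.} Let $S=\sup_\nu|P(1/n,\nu)|$. On laws with $n$ equal atoms, $|P(1/n,\nu)|\le1$. Replacing an arbitrary law by its $n$ angular quantiles moves its mass by an average angle of at most $2\pi/n$. This changes $m_j$ by at most $2\pi j/n$. Lemma~\ref{lem:spectral} gives $S\le1+16\pi N^4S/n\le1+S/2$, so $S\le2$.

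\emph{Extension to all small $x$.} Now fix $\nu$ to be the spectrum of the device, and write $P(x)=P(x,\nu)$. It is bounded along $x=1/n\to0$, so it has no negative powers. On $[0,1/n_0]$, inequality~\eqref{eq:markov} bounds its $j$th derivative by $(18N^4n_0)^j\|P\|_\infty$. Every point of this interval is within $d/n_0^2$ of an admissible $1/n$. Hence $\|P\|_\infty\le2+(18dN^4/n_0)\|P\|_\infty$, and $\|P\|_\infty\le4$.

\emph{Order of vanishing.} Let $n\to\infty$ through multiples of $D$, repeating the eigenvalues so that $\nu$ stays fixed. Constants in this paragraph may depend on everything except $n$. The quantity $1+k$ is a finite sum of normalized traces of words in contractions. It is therefore Lipschitz in $Q$, in Hilbert--Schmidt distance, with constant $c=O(n^{-1/2})$. Such a function deviates from its mean by $t$ with probability at most $2e^{-nt^2/(12c^2)}$~\cite{Meckes}, so $\E(k-\E k)^{2q}=O(n^{-2q})$. Asymptotic freeness~\cite{Voiculescu91,NS} gives $\E k\to\kappa_\nu$. Since $\E k$ is rational in $n$, the difference is $O(1/n)$. Thus $Y_n(\nu)=O(n^{-4q})$, and $P$ vanishes to order at least $4q$ at zero.

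For $D\ge n_0$, Taylor's theorem now gives $|P(1/D)|\le4(18N^4n_0/D)^{4q}$. Also $\Delta(1/D)\ge1-N^4/D^2\ge1/2$. Therefore
\begin{equation}
 \big(\E|k-\kappa_\nu|^{2q}\big)^{1/2q}=D\,Y_D(\nu)^{1/2q}\le3(18N^4n_0)^2/D .
\end{equation}
For $D<n_0$ the same bound follows from $|k-\kappa_\nu|\le\max(D,\cB)\le n_0^2/D$. Finally, $N^4n_0=O(d^2q^8L^{11})$.
\end{smproof}

\begin{smtheorem}[All histories on one device]\label{thm:finite}\upshape
For every $\Lambda$, $L$, and $0<\delta\le1/2$, Eq.~\eqref{eq:uniform} holds with probability at least $1-\delta$ over $Q$.
\end{smtheorem}

\begin{smproof}
Pairs of histories lie in the unit ball of a real space of dimension $2Ld^4$, normed by the largest diamond norm of the $2L$ maps. They have a net of mesh $\xi=1/(2LD^2)$ with at most $(3/\xi)^{2Ld^4}$ points. Take $q=\lceil Ld^4\ln(3/\xi)+\ln(1/\delta)\rceil$. By Lemma~\ref{lem:moments}, each net point has $|k-\kappa_\nu|>e\beta_q$ with probability at most $e^{-2q}$. With probability at least $1-\delta$, none does.

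Moving a pair to its nearest net point changes each state by at most $L\xi$ in trace norm. It therefore changes both $k$ and $\E k$ by at most $1/D$. Since $|\E k-\kappa_\nu|\le\beta_1$ for every pair, it changes $\kappa_\nu$ by at most $2\beta_1+1/D$. The supremum is at most $e\beta_q+2\beta_1+2/D$, which has the stated form.
\end{smproof}

\section{Learning against the best readout}

We apply online gradient descent~\cite{Zinkevich} with an approximate kernel. The general point that data can let a classical learner compete with a quantum model is due to Ref.~\cite{Huang}.

\begin{smtheorem}[Classical learner]\label{thm:learning}\upshape
Fix $W>0$ and a device satisfying Eq.~\eqref{eq:uniform} with $\gamma\le1/(2n)$. Given the moments to inverse-polynomial accuracy, a classical learner running in time $\operatorname{poly}(n,d,L,\log(1/\delta))$ satisfies Eq.~\eqref{eq:regret} on any data sequence, with probability at least $1-\delta$ over its own randomness.
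\end{smtheorem}

\begin{smproof}
Give Hermitian matrices the inner product $\langle X,Y\rangle=\Tr(XY)/D$, with norm $\|\cdot\|_2$, and set $R_i=D\rho^{(i)}$. Then $\langle R_j,R_i\rangle=1+k_{ji}$ and $\|R_i\|_2^2\le\cB+1$. Run Theorem~\ref{thm:algorithm} with accuracy $1/(2n)$ and failure probability $\delta/n^2$ for each pair. With probability at least $1-\delta$, all the estimates $\hat K_{ji}$ of $\langle R_j,R_i\rangle$ have error at most $1/n$. The learner computes
\[
 z_i=\sum_{j<i}\alpha_j\hat K_{ji},\qquad
 \hat y_i=\text{$z_i$ clipped to $[-1,1]$},\qquad \alpha_i=\eta\,(y_i-\hat y_i).
\]
For the analysis only, put $w_i=\sum_{j<i}\alpha_jR_j$. Since $|\alpha_j|\le2\eta$, we have $|z_i-\langle w_i,R_i\rangle|\le2\eta$. Clipping gives $(\hat y_i-y_i)(z_i-\hat y_i)\ge0$. With $f_i=\Tr(M\rho^{(i)})=\langle M,R_i\rangle$, convexity yields
\begin{align*}
 (\hat y_i-y_i)^2-(f_i-y_i)^2&\le2(\hat y_i-y_i)(z_i-f_i)
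 \le2(\hat y_i-y_i)\langle w_i-M,R_i\rangle+8\eta\\
 &\le\frac{\|w_i-M\|_2^2-\|w_{i+1}-M\|_2^2}{\eta}+4\eta(\cB+3).
\end{align*}
Sum over $i$, use $\|M\|_2\le W$, and choose $\eta=W/[2\sqrt{n(\cB+3)}]$.
\end{smproof}

\section{Complexity of exact evaluation}

\begin{smtheorem}[Spectral dichotomy]\label{thm:hard}\upshape
Fix a law $\nu$ on the circle. The input is a pair of histories with rational Choi matrices and an integer $b$ in unary. The task is to compute $\kappa_\nu$ to within $2^{-b}$. If $\nu$ is uniform or a point mass, this takes deterministic polynomial time. Otherwise it is \#P-hard under polynomial-time Turing reductions, even for $d=64$.
\end{smtheorem}

For a point mass, $v$ is a scalar and the dynamics stays in $\Md$. For the uniform law, Wang's recursion~\cite{Wang} applies:
\[
 \kappa_t=b_t+a_t\kappa_{t-1},\qquad
 a_t=\frac1{d^{2}}\sum_{\mu,\mu'}|\Tr(K_{t,\mu}^\dagger K'_{t,\mu'})|^2,\qquad
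 b_t=\frac{\Tr[\Psi_t(I)\Psi'_t(I)]}{d}-1,
\]
with $\kappa_0=0$. In the remaining cases, there is a least $r\ge1$ with $m_r\ne0$, and $|m_1|<1$. The moment--cumulant relation gives the free cumulants
\begin{equation}
 c_j(v,\ldots,v)=0\quad(j<r),\qquad c_r(v,\ldots,v)=m_r,\qquad c_2(v,v^\dagger)=1-|m_1|^2>0 .
 \label{eq:cumulants}
\end{equation}
The cumulants of $v^\dagger$ alone are the complex conjugates. These are the only properties of $\nu$ that we use.

The GUE falls in this case for every $\Delta t>0$. Its limiting law has no atoms. If all $J_1(2j\Delta t)$ vanished, the asymptotics $J_1(x)=\sqrt{2/(\pi x)}\,[\cos(x-3\pi/4)+o(1)]$ would give $e^{4ij\Delta t}\to i$. But powers of a number on the unit circle can converge only to $1$.

\subsection{From channels to unphysical maps}

A map $\Gamma(R)=\sum_iA_iRB_i$ with $A_i,B_i\in\Md$ acts on the free product by the same formula.

\begin{smlemma}[Interpolation]\label{lem:interpolate}\upshape
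Fix $d$. Let $X,Y\in\Md$ be traceless, and let $\Gamma_1,\ldots,\Gamma_{\ell-1}$ be linear maps on $\Md$ with $\Tr\circ\,\Gamma_t=0$. Suppose that all their entries are bounded integers. Then
\begin{equation}
 \mathcal Z=\tau\big[X\,v\,\Gamma_{\ell-1}\big(v\cdots\Gamma_1(vYv^\dagger)\cdots v^\dagger\big)v^\dagger\big]
 \label{eq:Z}
\end{equation}
can be computed to within $2^{-b}$ from $\operatorname{poly}(\ell)$ values of $\kappa_\nu$, each to $b+\operatorname{poly}(\ell)$ bits.
\end{smlemma}

\begin{smproof}
Put $\Gamma^\sharp(R)=\Gamma(R^\dagger)^\dagger$, and number the steps $0,\ldots,\ell$. The first history replaces the local state by $(I+zY+\bar zY^\dagger)/d$ at step $0$. It applies $\mathcal D+z\Gamma_t+\bar z\Gamma_t^\sharp$ at steps $0<t<\ell$, and the identity at step $\ell$. The second history is the identity until step $\ell$, where it replaces the local state by $(I+zX+\bar zX^\dagger)/d$.

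These maps preserve trace and Hermiticity. They are completely positive for $|z|$ below a constant, since $\mathcal D$ has a positive-definite Choi matrix. Now $1+\kappa_\nu$ is a polynomial in $z,\bar z$ of total degree at most $\ell+1$, and $\mathcal Z$ is its coefficient of $z^{\ell+1}$. Interpolation on an evenly spaced $(\ell+2)\times(\ell+2)$ grid of values of $(\operatorname{Re}z,\operatorname{Im}z)$ recovers this coefficient and amplifies errors by at most $2^{\operatorname{poly}(\ell)}$.
\end{smproof}

\subsection{A spin system wound around the time axis}

\emph{Schedule.} Fix $w\ge2$, and define the moves $\mathsf f=(1,0)$, $\mathsf b=(0,1)$, and $\mathsf e=(1,1)$. Starting at $(0,0)$, follow
\begin{equation}
 (\mathsf{be})^w\,(\mathsf{bf})^{2w^2}\,(\mathsf{ef})^w,
 \label{eq:path}
\end{equation}
performing each move at constant speed in $r$ time steps. Let $(f(t),g(t))$ be the position at integer time $0\le t\le\ell=4r(w+w^2)$. The path ends on the diagonal, and $f(t)<g(t)$ for $0<t<\ell$. Both coordinates run through the same multiples of $1/r$, which we call \emph{sites}.

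Each time $t$ has a forward slot and a backward slot. The forward slot is \emph{idle} if $t$ lies strictly inside a move $\mathsf b$. Otherwise it is \emph{active} and belongs to the site $f(t)$. The backward slot is idle strictly inside a move $\mathsf f$, and otherwise belongs to $g(t)$. The two slots are never idle together. Neither $\mathsf{bb}$ nor $\mathsf{ff}$ occurs in Eq.~\eqref{eq:path}. On each branch, a site therefore owns either one slot, or two slots separated by $r-1$ idle slots.

Join $f(t)$ to $g(t)$ whenever $0<t<\ell$ and both slots are active. This graph has no loops and degree at most four. Color its sites greedily with five colors so that neighbors differ.

\emph{Letters.} Use $41$ of the $64$ basis states: a state $|*\rangle$, and states $|c,x,a\rangle$ with color $c$, spin $x\in\{0,1\}$, and level $a\in\{0,1,2,3\}$. For a site of color $c$, put $E_{aa'}(x)=|c,x,a\rangle\langle c,x,a'|$. We assign matrices $A_t(x)$ to forward slots and $B_t(x)$ to backward slots. Reading in the order $A_\ell,\ldots,A_0,B_0,\ldots,B_\ell$, each site receives
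\begin{equation}
 \text{forward: }E_{02}\ \text{ or }\ E_{01},E_{12};\qquad
 \text{backward: }E_{20}\ \text{ or }\ E_{23},E_{30},
 \label{eq:letters}
\end{equation}
according to whether it owns one or two slots on that branch. Idle slots receive $|*\rangle\langle*|$ for both spins.

Choose any weights $G_t:\{0,1\}^2\to\{0,1\}$ for $0<t<\ell$, with $G_t\equiv1$ unless $r$ divides $t$. Define
\begin{equation}
 \Gamma_t(R)=\sum_{x,y}G_t(x,y)\,A_t(x)RB_t(y),\qquad
 Y=\sum_xA_0(x)B_0(x),\qquad X=\sum_xB_\ell(x)A_\ell(x).
\end{equation}
For $0<t<\ell$ we have $B_t(y)A_t(x)=0$, because either the colors differ or exactly one slot is idle. The first and last moves give $Y=\sum_xE_{10}(x)$ and $X=\sum_xE_{32}(x)$, both traceless. Lemma~\ref{lem:interpolate} therefore applies.

\begin{smlemma}[Partition function]\label{lem:partition}\upshape
With one spin summed at each site,
\begin{equation}
 \mathcal Z=\omega\sum_{\bm x}\prod_{0<t<\ell}G_t\big(x_{f(t)},x_{g(t)}\big).
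 \label{eq:partition}
\end{equation}
The factor $\omega$ does not depend on the weights, and $|\omega|\ge2^{-C_\nu\ell}$ for a constant $C_\nu$.
\end{smlemma}

\begin{smproof}
Expanding Eq.~\eqref{eq:Z} gives a weighted sum, over the spins of all slots, of
\[
 \tau\big(A_\ell\,v\,A_{\ell-1}\cdots v\,A_0B_0\,v^\dagger\cdots B_{\ell-1}\,v^\dagger B_\ell\big).
\]
Here $A_0B_0$ counts as one letter with one spin. By cyclicity, so does $B_\ell A_\ell$.

We use the standard formula for alternating products of free variables~\cite[Lecture 14]{NS}. It writes this trace as a sum over noncrossing partitions $\pi$ of the matrix letters. Each block of $\pi$ contributes the normalized trace of its ordered product. The factors $v^{\pm1}$ are grouped by the Kreweras complement, which is their coarsest partition whose union with $\pi$ is noncrossing. Each of its blocks contributes a free cumulant. We show that only one $\pi$ can contribute.

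A block with nonzero trace cannot mix idle and active letters. An active block must form a closed walk of levels, with all forward letters read first. Neither forward nor backward letters can close a walk alone. Forward letters end at levels $1,2$ and backward letters start at $2,3$. Backward letters end at $3,0$ and forward letters start at $0,1$. Hence the forward part runs from $0$ to $2$ and the backward part from $2$ to $0$, as in Eq.~\eqref{eq:letters}.

Every active block thus meets both branches. Such blocks avoid crossing only if they are nested, with each occupying consecutive active slots on each branch. The active letter following an $E_{01}$ or an $E_{23}$ belongs to the same site. So each forward part and each backward part consists of the slots of one site on that branch. Nesting pairs them in order. The active blocks are therefore exactly the sites. Each has trace $1/d$ if all its spins agree, and zero otherwise.

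Consider two slots of one site on the same branch. They enclose $r-1$ idle letters and $r$ equal factors $v$ or $v^\dagger$. None of these can be grouped with anything outside without a crossing. If two enclosed idle letters share a block, the $r$ factors split into smaller groups, whose cumulants vanish by Eq.~\eqref{eq:cumulants}. Hence all idle letters are singletons, and the enclosed factors contribute $m_r$ or $\bar m_r$. Each idle letter contributes $2/d$ after its spin is summed.

Finally, between neighboring sites lie exactly one $v$ and one $v^\dagger$. They form a block of the complement and contribute $1-|m_1|^2$. This proves Eq.~\eqref{eq:partition}, with $\omega$ a product of $O(\ell)$ factors from a fixed finite set of nonzero numbers.
\end{smproof}

\subsection{Completion of the reduction}

Counting independent sets in planar graphs of maximum degree four is \#P-hard~\cite{Vadhan}. Such a graph can be drawn in polynomial time in a $w\times w$ grid of polynomial size, with its edges represented by internally disjoint grid paths~\cite{Valiant}.

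Send the grid point $(a,a')$, $0\le a,a'<w$, to the site $w+aw+a'(w+1)$. This is a queue layout of the grid in the sense of Ref.~\cite{Heath}. The map is injective, since the residue modulo $w$ determines $a'$. Its values lie in $[w,w+2w^2)$, and grid neighbors differ by $w$ or $w+1$. The middle part of Eq.~\eqref{eq:path} visits $(j,j+w)$ and $(j,j+w+1)$ for every integer $j$ in this range, at times divisible by $r$. Every grid edge therefore has its own weight $G_t$.

On each path representing an edge of the graph, put $G_t(x,y)=1-xy$ on one grid edge and $G_t(x,y)=\delta_{xy}$ on the others. Set all remaining weights to $1$. Let $u$ be the number of grid points used by the drawing, and let $\mathcal Z_1$ be the value of $\mathcal Z$ when every weight is $1$. Lemma~\ref{lem:partition} gives
\begin{equation}
 \#\{\text{independent sets}\}=2^{u}\,\mathcal Z/\mathcal Z_1,\qquad|\mathcal Z_1|\ge2^{-C_\nu\ell}.
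\end{equation}
Polynomially many bits of $\mathcal Z$ and $\mathcal Z_1$ determine this integer, and Lemma~\ref{lem:interpolate} obtains them from values of $\kappa_\nu$. This proves Theorem~\ref{thm:hard}.\hfill$\square$

\end{document}
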